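# Divide-and-Conquer Ridge Regression Can Fail for Every Partition of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In divide-and-conquer (DC) regression, $n$ samples with $d$ features are split among $m$ machines and the local solutions are averaged. We ask how few samples suffice when the split is chosen optimally. For Gaussian data, any fixed ratio $n/(md)>1$ keeps the risk within a constant factor of centralized least squares. For perfectly incoherent data, the same ratio guarantees a split in which every local problem has full rank. We prove that it does not guarantee bounded relative risk. For every $m\ge2$ there are feature matrices with coherence tending to one and $n/(md)$ tending to a constant larger than one, on which every partition, with any local regularization, loses a factor $\Omega(d^{1/33})$.

The construction also answers the question of whether the Kadison–Singer theorem holds up to the threshold given by counting dimensions. It does not. Weaver's statement $KS_2$ fails for some $\eta>2$. For every $m\geq 2$, there is a Bessel sequence of unit vectors with bound less than $m$ that is not a union of $m$ Riesz sequences.

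## Introduction

Let $\mathbf X\in\mathbb R^{n\times d}$ be a feature matrix and let $\mathbf y$ be $\mathbf X\mathbf w_0$ plus noise. The divide-and-conquer (DC) method (Zhang, Duchi, and Wainwright 2013; 2015) gives $s=n/m$ rows to each of $m$ machines. Each machine fits a ridge regression, and the driver averages the results. The basic question about the method is how large $s$ must be for this average to compete with the centralized solution.

Wang (2019) gave a $1+\epsilon$ risk bound for a uniformly random partition, with a sample complexity linear in $d$. One term of that complexity is $n\gtrsim\mu^0md$, up to logarithms, where $\mu^0\ge1$ is the row coherence. Under this condition the rows on each machine preserve the geometry of the column space of $\mathbf X$. A random partition needs the logarithm. A well-chosen partition does not, by the solution of the Kadison–Singer problem (Marcus, Spielman, and Srivastava 2015).

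Two facts suggest that the exact requirement for the best partition is $s>\mu^0d$. First, if $s\ge\mu^0d$, then every subspace of codimension $k$ misses at least $mk$ rows. The base packing theorem of Edmonds (1965) then gives a partition in which all machines have full rank. Second, for Gaussian features the risk of averaged least squares is asymptotically $(n-d)/(n-md)$ times the centralized risk (Dobriban and Sheng 2021). This factor is bounded for any fixed $s/d>1$.

### Main Results

We consider the following question. *If $s\ge(1+\epsilon)\mu^0d$, is there always a partition whose DC risk is within a factor $C(\epsilon,m)$ of the centralized risk?*

The answer is no, for every $m\ge2$. We construct matrices with $\mu^0\to1$ and $s/d\to1+\epsilon$ for which every partition leaves some machine nearly singular in $\Omega(d^{32/33})$ directions.

For two machines, the existence of a well-conditioned partition is Weaver's (2004) form of the Kadison–Singer problem, with parameter $\eta=n/(\mu^0d)$. It is known to hold for $\eta>4$ and to fail at $\eta=2$. We show that it also fails on an interval above $2$.

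### Our Contributions

The earlier counterexamples lie exactly at the counting threshold, where the machines have no spare rows. Ours has a constant fraction of spare rows. The proof has two steps.

First, we find a fixed matrix with equal leverage scores whose least squares solution map lies outside the convex hull of its DC solution maps. This is a small bias that no choice of partition removes. It comes from a $5\times5$ sign pattern.

Second, we amplify the bias. We arrange the features in a chain of slowly growing blocks and couple adjacent blocks by Gaussian rows that are correlated in small clusters. The bias forces the local estimation variance to grow by a constant factor from each block to the previous one. The spare rows are too few to stop this growth.

### Paper Organization

After fixing the notation, we state the results and relate them to earlier work. One section then analyzes a single cluster of rows, and the next analyzes the chain. The only probabilistic tools are two standard concentration inequalities, which we state where they are used.

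## Notation and Model Assumptions

Table 1 collects the recurring symbols.

**Table 1: Recurring symbols.**

| Notation | Definition |
|---|---|
| $n,\ d$ | numbers of samples and features |
| $m,\ s$ | number of machines, and $s=n/m$ |
| $\mu^0$ | row coherence |
| $\rho$ | number of machines that store each row |
| $\ell_\star$ | the counting threshold $\rho/m$ |

### Notation

Write $[n]=\{1,\dots,n\}$. For a set $S$, the matrix $\mathbf X_S$ consists of the rows of $\mathbf X$ in $S$. For a symmetric $\mathbf A$, the matrix $\mathbf A[S]$ is its principal submatrix on $S$. A dagger denotes the Moore–Penrose inverse.

If $\mathbf U\in\mathbb R^{n\times d}$ is an orthonormal basis of the column space of $\mathbf X$, the *leverage scores* are the squared row norms of $\mathbf U$. The coherence $\mu^0$ is $n/d$ times the largest leverage score.

Fix $m\ge2$ and $\rho\in\{1,m-1\}$ throughout. An *assignment* of $[n]$ is a list of sets $S_1,\dots,S_m$ such that each index belongs to exactly $\rho$ of them. For $\rho=1$ it is a partition. For $\rho=m-1$ it is the list of complements of a partition. If all leverage scores equal $\ell$, then every $\mathbf X_{S_i}$ can have rank $d$ only when $\ell\le\ell_\star=\rho/m$.

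### Model Assumptions

The design is fixed, and $\mathbf y=\mathbf X\mathbf w_0+\boldsymbol\xi$. The noise has independent entries with mean zero and variance $\sigma^2$. The partition and the regularization may depend on $\mathbf X$ in any way, but not on $\mathbf y$. The risk of an estimator $\mathbf w$ is
$$R=\tfrac1n\,\mathbb E\|\mathbf X\mathbf w-\mathbf X\mathbf w_0\|_2^2 .$$
Our designs satisfy $\mathbf X^T\mathbf X=n\mathbf I$. Hence $R$ is also the prediction error on test features with second moment $\mathbf I$.

## Main Results and Comparisons

### The Divide-and-Conquer Estimator

Given a partition and parameters $\gamma_1,\dots,\gamma_m\ge0$, the DC solution is
$$\mathbf w_{\rm dc}=\frac1m\sum_{i=1}^m\big(\mathbf X_{S_i}^T\mathbf X_{S_i}+s\gamma_i\mathbf I\big)^\dagger\mathbf X_{S_i}^T\mathbf y_{S_i}.$$
We allow parts of unequal size. Let $R_{\rm dc}$ be the risk of $\mathbf w_{\rm dc}$. The benchmark is centralized least squares, whose risk is $R_{\rm erm}=\sigma^2d/n$ for every $\mathbf w_0$.

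### Summary of Main Results

For every $m\ge2$ there is $\epsilon_m>0$ with the following property. For each $\epsilon\in(0,\epsilon_m)$ there is a sequence of designs with
$$d\to\infty,\qquad \mu^0\to1,\qquad s/d\to1+\epsilon,$$
such that for every partition and all $\gamma_1,\dots,\gamma_m$, some $\mathbf w_0$ gives
$$R_{\rm dc}\ \ge\ c\,d^{1/33}\,R_{\rm erm}.\tag{1}$$
This is Corollary 9. It follows from the spectral statement in Theorem 8.

Say that $KS_m(\eta)$ holds if there is $\theta>0$ such that, in every dimension, any vectors with $\|\mathbf u_k\|_2\le1$ and $\sum_k\mathbf u_k\mathbf u_k^*=\eta\mathbf I$ admit a partition $T_1,\dots,T_m$ with
$$\Big\|\sum_{k\in T_i}\mathbf u_k\mathbf u_k^*\Big\|_2\le\eta-\theta\quad\text{for all }i .$$
Counting dimensions rules this out for $\eta<m/(m-1)$. Corollary 10 shows that
$$KS_m(\eta)\ \text{ is false for some }\ \eta>\tfrac m{m-1}.\tag{2}$$

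A sequence in a Hilbert space is *Bessel with bound $B$* if its Gram matrix has norm at most $B$. It is a *Riesz sequence* if the Gram matrix is also bounded below. By the Rado–Horn theorem, unit vectors with Bessel bound $B\le m$ split into $m$ linearly independent sets. The sharp form of the Feichtinger conjecture asks for $m$ Riesz sequences whenever $B<m$. Corollary 10 refutes it for every $m\ge2$.

### Related Works

The guarantees of Zhang, Duchi, and Wainwright (2013; 2015), Wang, Gittens, and Mahoney (2018), and Wang (2019) concern random samples or random partitions. Dobriban and Sheng (2021) computed exact asymptotic efficiencies for designs with independent rows. The lower bound (1) applies to all partitions of one design.

Marcus, Spielman, and Srivastava (2015) proved $KS_2(18)$. Bownik, Casazza, Marcus, and Speegle (2019) proved $KS_2(\eta)$ for all $\eta>4$, together with a quantitative Feichtinger theorem. In our terms, two machines can always achieve a bounded risk ratio once $s\ge(2+\epsilon)\mu^0d$. Ravichandran and Leake (2020) obtained $KS_m(\eta)$ for $\eta>m^2/(m-1)^2$. Polynomial-time algorithms are now available for sufficiently large $\eta$ (Ezeunala and Jiang 2026; Jadbabaie, Saberi, and Sra 2026; Kathuria 2026).

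On the negative side, Casazza, Edidin, Kalra, and Paulsen (2007) showed that $KS_2(2)$ fails. Casazza, Fickus, Mixon, and Tremain (2011) gave explicit examples at the counting threshold. To our knowledge, no counterexample was known strictly beyond that threshold. See Bownik et al. (2019) and Bownik (2018) for the question of the optimal constants.

Several ingredients of the proof are borrowed. Rescaling rows to equalize leverage scores is due to Barthe (1998) and Forster (2002). Our $5\times5$ matrix is sign-nonsingular in the sense of Brualdi and Shader (1995). Chains of Gaussian blocks come from spatial coupling in compressed sensing (Krzakala et al. 2012), where they propagate accuracy rather than error. The resolvent calculation is the usual leave-out argument (Hachem, Loubaton, and Najim 2007).

## Analysis of a Single Cluster

This section constructs two covariance matrices whose size depends only on $m$. Their properties are collected in Theorem 4.

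### Analysis via Sign Patterns

Index rows and columns by $0,\dots,4$. Let $\mathcal K$ be the set of $5\times5$ matrices that are positive at the following positions and zero elsewhere:

- the diagonal;
- the six *loop positions* $01,12,20$ and $03,34,40$;
- the *chord* $23$.

The off-diagonal positions form a directed graph with exactly three cycles, of lengths $3$, $3$ and $5$. Therefore
$$\text{every nonzero term of a principal minor of }\mathbf K\in\mathcal K\text{ is positive.}\tag{3}$$
Let $\mathbf G=\mathbf K(\mathbf I+\mathbf K^T\mathbf K)^{-1}$. This is the gradient of $\frac12\log\det(\mathbf I+\mathbf K^T\mathbf K)$.

**Lemma 1.** *There is $\mathbf K\in\mathcal K$ such that all diagonal entries of $\mathbf G\mathbf K^T$ and $\mathbf K^T\mathbf G$ equal $1/m$, and $G_{23}<0$.*

*Proof.* For $\delta>0$, minimize
$$F(\mathbf K)=\det(\mathbf I+\mathbf K^T\mathbf K)^m\Big/\prod_aK_{aa}^2$$
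over the matrices in $\mathcal K$ that satisfy
$$\frac{K_{01}K_{12}K_{20}}{K_{00}K_{11}K_{22}}=\frac{K_{03}K_{34}K_{40}}{K_{00}K_{33}K_{44}}=\delta^3,\qquad \frac{K_{23}K_{00}}{K_{20}K_{03}}=\frac1{2m}.\tag{4}$$
Write $\mathbf K=\mathbf D+\mathbf E$, where $\mathbf D$ is the diagonal part. The determinant in $F$ is the sum of the squares of all minors of $\mathbf K$, including the empty minor. Keep only the principal minors and the off-diagonal entries. By (3),
$$F(\mathbf K)\ge\prod_a\varphi(K_{aa}^2)\cdot\Big(1+\frac{\|\mathbf E\|_F^2}{\prod_a(1+K_{aa}^2)}\Big)^m,\qquad\varphi(x)=\frac{(1+x)^m}x.\tag{5}$$
On a sublevel set of $F$, (5) bounds all entries above and the diagonal entries away from zero. Then (4) bounds the other positive entries away from zero. So a minimizer exists.

The constraints (4) are invariant under scaling a row or a column. Differentiating $\log F$ along these scalings gives
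$$\sum_bK_{ab}G_{ab}=\sum_bK_{ba}G_{ba}=\frac1m\quad\text{for all }a,\tag{6}$$
which is the first claim.

Now let $\delta\to0$. The function $\varphi$ has its unique minimum at $\lambda^2$, where $\lambda=(m-1)^{-1/2}$. The matrix with diagonal $\lambda$, loop entries $\lambda\delta$ and chord $\lambda\delta^2/(2m)$ is feasible, and its value tends to $\varphi(\lambda^2)^5$. By (5), the minimizers satisfy $\mathbf D\to\lambda\mathbf I$ and $\mathbf E\to\mathbf 0$. Let $e$ be the largest loop entry. By (4), $E_{23}=O(e^2)$.

Since $\mathbf G^{-1}=\mathbf K^{-1}+\mathbf K^T$, we have
$$\mathbf G=\boldsymbol\Theta-\boldsymbol\Theta\boldsymbol\Delta\boldsymbol\Theta+\boldsymbol\Theta\boldsymbol\Delta\boldsymbol\Theta\boldsymbol\Delta\boldsymbol\Theta+O(e^3),\tag{7}$$
where
$$\boldsymbol\Theta=(\mathbf D+\mathbf D^{-1})^{-1},\qquad\boldsymbol\Delta=\mathbf E^T-\mathbf D^{-1}\mathbf E\mathbf D^{-1}+\mathbf D^{-1}\mathbf E\mathbf D^{-1}\mathbf E\mathbf D^{-1}.$$
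Here $\boldsymbol\Theta\to\vartheta\mathbf I$, with $\vartheta/\lambda=1/(1+\lambda^2)=1-1/m$.

At a loop position $ab$ we have $E_{ba}=0$, so $K_{ab}G_{ab}=(\vartheta/\lambda)^2E_{ab}^2+o(e^2)$. Also $K_{23}G_{23}=o(e^2)$. Apply (6) at $a=1,2,3,4$. It shows that within each loop the squares of the three entries agree up to $o(e^2)$. The loop containing the largest entry therefore has all its entries equal to $(1+o(1))e$. By (4), the other loop has product $(1+o(1))e^3$. Its entries are at most $e$, so they also equal $(1+o(1))e$.

Even when directions are ignored, the only two-step route from $2$ to $3$ through loop positions is $2\to0\to3$. Thus (7) and (4) give
$$G_{23}=\frac{\vartheta^2}{\lambda^2}E_{23}-\Big(\frac{\vartheta^2}{\lambda^3}-\frac{\vartheta^3}{\lambda^4}\Big)E_{20}E_{03}+o(e^2)=\frac{\vartheta^2e^2}{\lambda^3}\Big(\frac1{2m}-\frac1m+o(1)\Big).$$
This is negative for small $\delta$. □

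**Lemma 2.** *Let $r_0=5m$ and $p=5\rho$. There are $\mathbf V,\mathbf Y\in\mathbb R^{r_0\times p}$ such that $\mathbf V^T\mathbf V=\mathbf I$, every row of $\mathbf V$ has squared norm $\ell_\star$, and*
$$\sum_{i=1}^m\operatorname{tr}\big(\mathbf V_{S_i}^{-1}\mathbf Y_{S_i}\big)<0=\operatorname{tr}(\mathbf V^T\mathbf Y)\tag{8}$$
*for every assignment of $[r_0]$ in which all $\mathbf V_{S_i}$ are square and invertible.*

*Proof.* It suffices to find a smooth curve $\mathbf V(x)$ of matrices with orthonormal columns, having the required row norms at $x=0$, such that
$$\frac{\mathrm d}{\mathrm dx}\Big|_{x=0}\sum_i\log|\det\mathbf V_{S_i}(x)|<0\tag{9}$$
for all these assignments. We then take $\mathbf V=\mathbf V(0)$ and $\mathbf Y=\mathbf V'(0)$.

Suppose first that $\rho=1$. Obtain $\mathbf K(x)$ from the matrix of Lemma 1 by subtracting $x$ from the chord. Let $\mathbf W(x)$ consist of $\mathbf K(x)$ stacked on $m-1$ copies of $(m-1)^{-1/2}\mathbf I_5$. Then $\mathbf W^T\mathbf W=\mathbf I+\mathbf K^T\mathbf K$. Put $\mathbf V(x)=\mathbf W(\mathbf W^T\mathbf W)^{-1/2}$. At $x=0$, its squared row norms are diagonal entries of $\mathbf G\mathbf K^T$ or of $(\mathbf I-\mathbf K^T\mathbf G)/(m-1)$. They all equal $1/m$.

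Consider a partition into invertible submatrices. No machine holds two copies of the same coordinate vector, so each coordinate vector is missing from exactly one machine. Let $J_i$ be the coordinates missing from machine $i$, and let $I_i$ be its rows of $\mathbf K$. Both $(I_i)$ and $(J_i)$ partition $\{0,\dots,4\}$.

Up to a nonzero constant, $\prod_i\det\mathbf W_{S_i}$ is the sum of those terms of $\det\mathbf K(x)$ whose permutations map each $I_i$ onto $J_i$. By (3), its absolute value is nonincreasing in $x$ near zero. The left side of (9) is therefore at most
$$-\frac m2\,\frac{\mathrm d}{\mathrm dx}\Big|_{x=0}\log\det(\mathbf W^T\mathbf W)=mG_{23}<0 .$$

For $\rho=m-1$, take a smooth orthonormal basis $\mathbf V^\perp(x)$ of the orthogonal complement of the columns of $\mathbf V(x)$. Its squared row norms at $x=0$ are $1-1/m$. Complementary minors of an orthogonal matrix have equal absolute values, so $|\det\mathbf V^\perp_S|=|\det\mathbf V_{S^c}|$. The sets $S_i^c$ form a partition, and (9) follows from the first case. □

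For $\rho=1$, inequality (8) separates the least squares map $\mathbf y\mapsto\mathbf V^T\mathbf y$ from all the DC maps $\mathbf y\mapsto\frac1m\sum_i\mathbf V_{S_i}^{-1}\mathbf y_{S_i}$. The least squares map is always a convex combination of solution maps of square subsystems (Ben-Tal and Teboulle 1990). The obstruction here is that the subsystems must fit together into a partition.

### Analysis via Perturbation

We next pass to positive definite matrices, so that the inequality covers all assignments. Let $\mathbf P=\mathbf V\mathbf V^T$.

**Lemma 3.** *There are positive definite $\mathbf A_0,\mathbf B_0\in\mathbb R^{r_0\times r_0}$ with the following properties. Their sum $\mathbf L_0$ is a linear combination of $\mathbf P$ and $\mathbf I$. All diagonal entries of $\mathbf L_0(\mathbf I+\mathbf L_0)^{-1}$ equal $\ell_\star$. Every assignment of $[r_0]$ satisfies*
$$\sum_i\operatorname{tr}\big(\mathbf A_0[S_i]\,\mathbf L_0[S_i]^{-1}\big)<m\operatorname{tr}\big(\mathbf A_0(\mathbf I+\mathbf L_0)^{-1}\big).\tag{10}$$

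*Proof.* For small $\delta>0$, define $\delta'>0$ by $\frac{\delta'}{1+\delta'}=\frac{\ell_\star}{1-\ell_\star}\cdot\frac\delta{1+\delta}$. For a constant $C_1$ chosen below, let
$$\mathbf L_0=\delta^{-1}\mathbf P+\delta'(\mathbf I-\mathbf P),\qquad\boldsymbol\Xi=\delta^{-1}(\mathbf V\mathbf Y^T+\mathbf Y\mathbf V^T)-C_1\delta'(\mathbf I-\mathbf P).$$
The choice of $\delta'$ gives the required diagonal.

We have $\delta\mathbf L_0[S]=(1-\delta\delta')\mathbf V_S\mathbf V_S^T+\delta\delta'\mathbf I$. Hence, as $\delta\to0$,
$$\operatorname{tr}\big(\boldsymbol\Xi[S]\,\mathbf L_0[S]^{-1}\big)\to2\operatorname{tr}(\mathbf V_S^\dagger\mathbf Y_S)-C_1\big(|S|-\operatorname{rank}\mathbf V_S\big).$$
Sum these limits over an assignment. If every $\mathbf V_{S_i}$ has independent rows, then every $\mathbf V_{S_i}$ is square, because $\sum_i|S_i|=mp$. In that case the sum is negative by (8). For the finitely many other assignments, the sum is negative once $C_1$ is large.

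On the other hand, $\operatorname{tr}(\mathbf V^T\mathbf Y)=0$ gives
$$\operatorname{tr}\big(\boldsymbol\Xi(\mathbf I+\mathbf L_0)^{-1}\big)=-C_1(r_0-p)\frac{\delta'}{1+\delta'}\to0.$$
So for a small fixed $\delta$, (10) holds with $\boldsymbol\Xi$ in place of $\mathbf A_0$. With $\mathbf L_0$ in place of $\mathbf A_0$, both sides of (10) equal $\rho r_0$. Take $\mathbf A_0=\frac12\mathbf L_0+x\boldsymbol\Xi$ and $\mathbf B_0=\frac12\mathbf L_0-x\boldsymbol\Xi$ with $x>0$ small. □

### Main Theorem

For positive semidefinite $\mathbf A,\mathbf B\in\mathbb R^{r\times r}$, a set $S\subseteq[r]$, and $v,v'>0$, define
$$f^A_S(v,v')=\operatorname{tr}\Big(v\mathbf A[S]\big(\mathbf I+v\mathbf A[S]+v'\mathbf B[S]\big)^{-1}\Big).$$
Define $f^B_S(v,v')$ by replacing the first factor with $v'\mathbf B[S]$. Then
$$f_S^A+f_S^B\le|S|.\tag{11}$$
Write $\mathbf L=\mathbf A+\mathbf B$, $a=f^A_{[r]}(1,1)$ and $b=f^B_{[r]}(1,1)$.

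In the next section, a cluster of $r$ rows touches two blocks of features whose estimation variances are $v$ and $v'$. The quantities $f^A_S$ and $f^B_S$ are the degrees of freedom that the rows in $S$ supply to the two blocks. Theorem 4 says that the machines cannot supply the first block with their full share $ma$ unless its variances exceed those of the second block.

**Theorem 4 (Biased Cluster).** *There are a multiple $r$ of $m$, a constant $\kappa\in(0,1]$, and $\ell_0\in(0,\ell_\star)$ such that for each $\ell\in(\ell_0,\ell_\star)$, some nonzero positive semidefinite $\mathbf A,\mathbf B\in\mathbb R^{r\times r}$ satisfy the following.*

*(a) All diagonal entries of $\mathbf L(\mathbf I+\mathbf L)^{-1}$ equal $\ell$. In particular, $a+b=\ell r$.*

*(b) For every assignment of $[r]$ and all positive $v_i,v_i'$ with $\prod_iv_i/v_i'\le e^\kappa$,*
$$\sum_{i=1}^mf^A_{S_i}(v_i,v_i')\le ma-\kappa .$$

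*Proof.* Put $\alpha=2m/(2m+1)$. For an integer $J$ chosen below, take the block diagonal matrices
$$\mathbf A=\zeta\mathbf A_0\oplus(\alpha T\mathbf P)^{\oplus J},\qquad\mathbf B=\zeta\mathbf B_0\oplus\big((1-\alpha)T\mathbf P\big)^{\oplus J},$$
so that $r=(J+1)r_0$. The $J$ extra blocks will penalize differences between the machines.

Each block of $\mathbf L(\mathbf I+\mathbf L)^{-1}$ has constant diagonal. We can therefore choose $\zeta\in(0,1)$ and $T>0$ so that (a) holds. As $\ell\uparrow\ell_\star$, we have $\zeta\to1$ and $T\to\infty$. Thus
$$a\to a_0+Jp\alpha,\qquad\text{where }a_0=\operatorname{tr}\big(\mathbf A_0(\mathbf I+\mathbf L_0)^{-1}\big).\tag{12}$$

Let $g_i=\log(v_i/v_i')$ and $u=\min(\|\mathbf g\|_2,1)$. Assume $\sum_ig_i\le\kappa\le1$. We bound the contribution of each block to $\sum_if^A_{S_i}$.

For the first block, dropping the identity inside the inverse gives the upper bound
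$$\sum_i\operatorname{tr}\Big(e^{g_i}\mathbf A_0[S_i]\big(e^{g_i}\mathbf A_0[S_i]+\mathbf B_0[S_i]\big)^{-1}\Big),$$
where the $S_i$ are restricted to that block. This function of $\mathbf g$ is smooth and bounded, and there are finitely many assignments. By (10), it is at most $ma_0-c_0+C_2u$, with $c_0,C_2>0$ independent of $J$ and $\ell$.

Let $h(g)=1/(1+2me^g)$, so that $h(0)=1-\alpha$. Since $\operatorname{rank}\mathbf P[S]\le p$, each extra block contributes at most
$$p\sum_i\frac{\alpha v_i}{\alpha v_i+(1-\alpha)v_i'}=pm\alpha-p\,\psi,\qquad\psi=\sum_i\big(h(g_i)-h(0)\big).$$
We claim that $\psi\ge c_2u^2-\kappa/4$ for some $c_2=c_2(m)>0$.

If some $g_i\le-\log(2m)$, then $\psi\ge\frac12-\frac m{2m+1}>0$, and the claim holds. Otherwise all $g_i$ lie in the interval $[-\log(2m),\,1+(m-1)\log(2m)]$. There $h$ is strictly convex and $h''(0)>0$. So $h(g)\ge h(0)+h'(0)g+c_2g^2$ on this interval for small $c_2$. Summing over $i$ and using $-\frac14\le h'(0)<0$ proves the claim.

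Altogether,
$$\sum_if^A_{S_i}\le m(a_0+Jp\alpha)-c_0+\big(C_2u-Jpc_2u^2\big)+Jp\kappa/4 .$$
Choose $J$ so that $C_2^2/(4Jpc_2)\le c_0/4$. Then let $\kappa=\min\{1,\,c_0/4,\,c_0/(Jp)\}$. The right side is now at most $m(a_0+Jp\alpha)-c_0/2$. By (12), this is at most $ma-\kappa$ for all $\ell$ sufficiently close to $\ell_\star$. □

## Analysis of the Layered Design

This section links many independent clusters into a chain and proves Theorem 8.

### Construction

Take $r,\kappa,\ell_0$ from Theorem 4 and set
$$\beta=e^{\kappa/(4m)}-1,\qquad\ell_1=\max\Big\{\ell_0,\ \ell_\star-\frac{\beta\kappa}{8mr}\Big\}.\tag{13}$$
Fix $\ell\in(\ell_1,\ell_\star)$ and the corresponding $\mathbf A,\mathbf B$. From now on, constants may depend on $m$, $\rho$ and $\ell$. All limits are taken as the number of layers $N$ tends to infinity.

Put $z=e^{-\kappa N/m}$, so that $(1+\beta)^N=z^{-1/4}$. Define
$$q_j=\lceil z^{-8}(1+\beta)^j\rceil\quad(0\le j<N),\qquad d_j=\lfloor aq_j+bq_{j-1}\rfloor\quad(0\le j\le N),$$
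with $q_{-1}=q_N=0$. Let $n=r\sum_jq_j$ and $D=\sum_jd_j$. Then
$$d_j\ge cz^{-8},\qquad d_{j+1}\asymp d_j,\qquad n\asymp D\asymp z^{-33/4},\qquad D/n\to\ell .\tag{14}$$

We build a random matrix $\mathbf Z\in\mathbb R^{n\times D}$. Its columns form blocks $0,\dots,N$ of sizes $d_j$, with coordinate projections $\boldsymbol\Pi_j$. Its rows form layers $0,\dots,N-1$. Layer $j$ is a set $\mathcal T_j$ of $q_j$ clusters, each with $r$ rows. For $t\in\mathcal T_j$, the cluster $\mathbf Z_t\in\mathbb R^{r\times D}$ equals
$$d_j^{-1/2}\mathbf A^{1/2}\boldsymbol\Gamma_t\ \text{ on block }j,\qquad d_{j+1}^{-1/2}\mathbf B^{1/2}\boldsymbol\Gamma_t'\ \text{ on block }j+1,$$
and is zero elsewhere. All entries of the matrices $\boldsymbol\Gamma_t,\boldsymbol\Gamma_t'$ are independent standard Gaussians.

### Convergence of the Resolvents

For a fixed set $S\subseteq[n]$, let $S(t)\subseteq[r]$ be its part in cluster $t$. Define
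$$\mathbf R=(\mathbf Z_S^T\mathbf Z_S+z\mathbf I)^{-1},\qquad\hat v_j(S)=\operatorname{tr}(\boldsymbol\Pi_j\mathbf R)/d_j,\qquad v_j(S)=\mathbb E\,\hat v_j(S).$$

We use two facts about a standard Gaussian vector $\mathbf g$. If $F$ is $\Lambda$-Lipschitz, then
$$\mathbb P\{|F(\mathbf g)-\mathbb EF(\mathbf g)|>x\}\le2e^{-x^2/(2\Lambda^2)}$$
(Boucheron, Lugosi, and Massart 2013). For a square matrix $\mathbf Q$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
$$\mathbb P\{|\mathbf g^T\mathbf Q\mathbf g-\operatorname{tr}\mathbf Q|>x\}\le2\exp\big(-c\min\{x^2/\|\mathbf Q\|_F^2,\ x/\|\mathbf Q\|_2\}\big).$$

**Lemma 5.** *(a) With probability tending to one, $|\hat v_j(S)-v_j(S)|\le z^2$ for all $j$ and all $S\subseteq[n]$ simultaneously.*

*(b) Uniformly in $j$ and $S$, the deterministic numbers $v_j=v_j(S)$ satisfy*
$$d_j(1-zv_j)=\sum_{t\in\mathcal T_j}f^A_{S(t)}(v_j,v_{j+1})+\sum_{t\in\mathcal T_{j-1}}f^B_{S(t)}(v_{j-1},v_j)+O(zd_j).\tag{15}$$

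*Proof.* (a) The gradient of $\hat v_j$ with respect to $\mathbf Z_S$ is $-2\mathbf Z_S\mathbf R\boldsymbol\Pi_j\mathbf R/d_j$. Since $\|\mathbf Z_S\mathbf R\|_2\le1/(2\sqrt z)$ and $\|\mathbf R\|_2\le1/z$, its Frobenius norm is at most $z^{-3/2}d_j^{-1/2}$. By (14), $\hat v_j$ is $O(z^{13/2})$-Lipschitz in the Gaussian entries. A deviation of $z^2$ thus has probability at most $2\exp(-cz^{-9})$. The number of pairs $(j,S)$ is $\exp(O(z^{-33/4}))$, so a union bound proves (a).

(b) Fix $S$. Let $\mathbf R_t$ be the resolvent with cluster $t$ removed. It is independent of $\mathbf Z_t$. The difference $\mathbf R_t-\mathbf R$ has rank at most $r$ and norm at most $1/z$. Hence $\operatorname{tr}(\boldsymbol\Pi_j\mathbf R_t)/d_j=\hat v_j+O(z^7)$ for all $j$.

Let $t\in\mathcal T_j$, and let $\mathbf M$ be a fixed matrix with $\|\mathbf M\|_2\le1/z$. Then
$$\mathbb E\,\mathbf Z_t\mathbf M\mathbf Z_t^T=\frac{\operatorname{tr}(\boldsymbol\Pi_j\mathbf M)}{d_j}\mathbf A+\frac{\operatorname{tr}(\boldsymbol\Pi_{j+1}\mathbf M)}{d_{j+1}}\mathbf B .$$
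Each entry of $\mathbf Z_t\mathbf M\mathbf Z_t^T$ is a quadratic form in $O(d_j)$ Gaussians. Its matrix satisfies $\|\mathbf Q\|_2=O(1/(zd_j))=O(z^7)$ and $\|\mathbf Q\|_F^2=O(1/(z^2d_j))=O(z^6)$. A deviation of $z^2$ has probability at most $2\exp(-cz^{-2})$. The number of clusters is polynomial in $1/z$. So with probability tending to one, for all $j$ and all $t\in\mathcal T_j$,
$$\begin{aligned}
\mathbf Z_t\mathbf R_t\mathbf Z_t^T&=v_j\mathbf A+v_{j+1}\mathbf B+O(z^2),\\
\mathbf Z_t\boldsymbol\Pi_j\mathbf R_t\mathbf Z_t^T&=v_j\mathbf A+O(z^2),\\
\mathbf Z_t\boldsymbol\Pi_{j+1}\mathbf R_t\mathbf Z_t^T&=v_{j+1}\mathbf B+O(z^2).
\end{aligned}\tag{16}$$

Let $\mathbf C_t$ consist of the rows of $\mathbf Z_t$ in $S(t)$. The Woodbury identity gives
$$\mathbf R\mathbf C_t^T=\mathbf R_t\mathbf C_t^T(\mathbf I+\mathbf C_t\mathbf R_t\mathbf C_t^T)^{-1}.\tag{17}$$
Multiply $\mathbf I-z\mathbf R=\sum_t\mathbf R\mathbf C_t^T\mathbf C_t$ by $\boldsymbol\Pi_j$ and take traces. This yields
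$$d_j(1-z\hat v_j)=\sum_{t\in\mathcal T_j\cup\mathcal T_{j-1}}\operatorname{tr}\Big(\mathbf C_t\boldsymbol\Pi_j\mathbf R_t\mathbf C_t^T(\mathbf I+\mathbf C_t\mathbf R_t\mathbf C_t^T)^{-1}\Big).$$
Substitute (16) and part (a). In each summand the first factor has norm $O(1/z)$ and the inverse changes by $O(z^2)$. Each of the $O(d_j)$ summands therefore has error $O(z)$. So (15) holds on an event of positive probability. Since it involves only deterministic quantities, it holds outright. □

We first apply the lemma to the full set of rows.

**Lemma 6.** *Let $\mathbf R=(\mathbf Z^T\mathbf Z+z\mathbf I)^{-1}$. With probability tending to one, $\operatorname{tr}\mathbf R\le2D$, and every diagonal entry of $\mathbf Z\mathbf R\mathbf Z^T$ is at most $\ell+o(1)$.*

*Proof.* Take $S=[n]$, and let $v^*=v_j$ be the largest of $v_0,\dots,v_N$. The function $f^A_{[r]}$ is nonincreasing in its second argument, and $f^B_{[r]}$ is nonincreasing in its first. So (15) gives
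$$(1+O(z))\,d_j\ge q_j\operatorname{tr}\big(\mathbf A(\mathbf I/v^*+\mathbf L)^{-1}\big)+q_{j-1}\operatorname{tr}\big(\mathbf B(\mathbf I/v^*+\mathbf L)^{-1}\big).$$
Both traces are strictly increasing in $v^*$, and they equal $a$ and $b$ at $v^*=1$. Since $d_j\le aq_j+bq_{j-1}$, we get $v^*\le1+o(1)$. Lemma 5(a) now bounds $\operatorname{tr}\mathbf R$.

By (17), $\mathbf Z_t\mathbf R\mathbf Z_t^T=\mathbf I-(\mathbf I+\mathbf Z_t\mathbf R_t\mathbf Z_t^T)^{-1}$. By (16), $\mathbf Z_t\mathbf R_t\mathbf Z_t^T\preceq\mathbf L+o(1)\mathbf I$ for all $t$. Hence $\mathbf Z_t\mathbf R\mathbf Z_t^T\preceq\mathbf L(\mathbf I+\mathbf L)^{-1}+o(1)\mathbf I$. Theorem 4(a) finishes the proof. □

### Analysis of the Local Variances

Although the centralized variances are bounded, some local variance is within a constant factor of its largest possible value $1/z$.

**Lemma 7.** *There is $c_1>0$ such that, for large $N$, every assignment of $[n]$ has a machine $i$ and a block $j$ with $v_j(S_i)\ge c_1/z$.*

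*Proof.* Write $v_{ij}=v_j(S_i)$. For $j<N$, let $Q_j=\sum_{k<j}q_k$ and $D_j=\sum_{k\le j}d_k$. The definitions give
$$Q_j\le2q_j/\beta,\qquad D_j=(1-O(z))(\ell rQ_j+aq_j),\qquad mD_j\le C_0q_j,$$
where $C_0=mr(1+2/\beta)$. If some $v_{ij}$ exceeds $\kappa/(4C_0z)$, we are done. Assume that none does.

Fix $j<N$. Sum (15) over the blocks $0,\dots,j$ and over the $m$ machines. By (11), each cluster in a layer before $j$ contributes at most $\rho r$ in total. Therefore
$$\begin{aligned}
\sum_{t\in\mathcal T_j}\sum_if^A_{S_i(t)}(v_{ij},v_{i,j+1})
&\ge mD_j-\rho rQ_j-\tfrac\kappa4q_j-O(zq_j)\\
&\ge q_j\Big(ma-\frac{2mr(\ell_\star-\ell)}\beta-\frac\kappa4-O(z)\Big)\\
&>q_j(ma-\kappa).
\end{aligned}$$
The last step uses (13). So some cluster in layer $j$ violates the conclusion of Theorem 4(b). It must then violate the hypothesis, which means
$$\prod_iv_{ij}>e^\kappa\prod_iv_{i,j+1}.$$
Multiplying over $j=0,\dots,N-1$ gives $\prod_iv_{i0}>z^{-m}\prod_iv_{iN}$.

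It remains to bound $v_{iN}$ from below. For any $S$ and any column $k$, we have $R_{kk}\ge(\|\mathbf Z\mathbf e_k\|_2^2+z)^{-1}$. In block $N$, $\mathbb E\|\mathbf Z\mathbf e_k\|_2^2=q_{N-1}\operatorname{tr}(\mathbf B)/d_N=O(1)$. Jensen's inequality gives $v_{iN}\ge c$. Hence $v_{i0}\ge c/z$ for some $i$. □

### Main Theorem

**Theorem 8 (Every Assignment Is Ill-Conditioned).** *Let $m\ge2$ and $\rho\in\{1,m-1\}$. There is $\ell_1\in(0,\rho/m)$ such that for each $\ell\in(\ell_1,\rho/m)$, there are constants $c,C>0$ and a sequence of matrices $\mathbf U\in\mathbb R^{n\times d}$ with orthonormal columns satisfying the following.*

*(a) The number $n$ is a multiple of $m$, $d\to\infty$, $d/n\to\ell$, and $\mu^0\to1$.*

*(b) Every assignment of $[n]$ contains a set $S_i$ for which $\mathbf U_{S_i}^T\mathbf U_{S_i}$ has at least $c\,d^{32/33}$ eigenvalues that are at most $C\,d^{-2/33}$.*

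*Proof.* For each large $N$, fix a realization of $\mathbf Z$ satisfying Lemmas 5(a) and 6. Let $\mathcal U\subseteq\mathbb R^D$ be spanned by the eigenvectors of $\mathbf Z^T\mathbf Z$ with eigenvalue at least $\sqrt z$. Let $d=\dim\mathcal U$, and let $\mathbf U$ consist of the corresponding left singular vectors of $\mathbf Z$.

With $\mathbf R$ as in Lemma 6, each discarded eigenvalue contributes at least $1/(2\sqrt z)$ to $\operatorname{tr}\mathbf R$. So
$$D-d\le4\sqrt z\,D=o(z^{-8}).\tag{18}$$
In particular, $d/n\to\ell$ and $d\asymp z^{-33/4}$. Moreover, $\mathbf U\mathbf U^T\preceq(1+\sqrt z)\,\mathbf Z\mathbf R\mathbf Z^T$. All leverage scores of $\mathbf U$ are therefore at most $\ell+o(1)$. This proves (a).

Given an assignment, take $i$ and $j$ from Lemma 7. By Lemma 5(a), $z\hat v_j(S_i)\ge c_1/2$. Let $\mathcal L$ be spanned by the eigenvectors of $\mathbf Z_{S_i}^T\mathbf Z_{S_i}$ with eigenvalue at most $4z/c_1$, and let $\boldsymbol\Pi_{\mathcal L}$ be the projection onto $\mathcal L$. Then
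$$z(\mathbf Z_{S_i}^T\mathbf Z_{S_i}+z\mathbf I)^{-1}\preceq\boldsymbol\Pi_{\mathcal L}+\tfrac{c_1}4\mathbf I .$$
Taking the trace against $\boldsymbol\Pi_j$ gives $\dim\mathcal L\ge c_1d_j/4$. By (14) and (18),
$$\dim(\mathcal L\cap\mathcal U)\ge cz^{-8}\asymp d^{32/33}.$$

For $\mathbf u\in\mathcal L\cap\mathcal U$, write $\mathbf Z\mathbf u=\mathbf U\mathbf w$. The map $\mathbf u\mapsto\mathbf w$ is linear and satisfies $\|\mathbf w\|_2^2\ge\sqrt z\,\|\mathbf u\|_2^2$, so it is injective. Finally,
$$\|\mathbf U_{S_i}\mathbf w\|_2^2=\|\mathbf Z_{S_i}\mathbf u\|_2^2\le\frac{4z}{c_1}\|\mathbf u\|_2^2\le\frac{4\sqrt z}{c_1}\|\mathbf w\|_2^2 .$$
Since $\sqrt z\asymp d^{-2/33}$, the Courant–Fischer theorem proves (b). □

**Corollary 9 (Risk of the DC Solution).** *Take $\rho=1$ in Theorem 8 and let $\mathbf X=\sqrt n\,\mathbf U$, so that $\mu^0\to1$ and $s/d\to1/(m\ell)>1$. For every partition and all $\gamma_1,\dots,\gamma_m\ge0$, there is $\mathbf w_0$ with $R_{\rm dc}\ge c\,d^{1/33}R_{\rm erm}$.*

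*Proof.* Let $\tau^2=\sigma^2d^{2/33}/n$, and draw $\mathbf w_0$ uniformly from the sphere of radius $\tau\sqrt d$. Put $\mathbf H_i=\mathbf X_{S_i}^T\mathbf X_{S_i}$ and $\mathbf F_i=(\mathbf H_i+s\gamma_i\mathbf I)^\dagger$. The bias–variance decomposition gives
$$\mathbb E_{\mathbf w_0}R_{\rm dc}=\frac{\tau^2}{m^2}\Big\|\sum_i(\mathbf I-\mathbf F_i\mathbf H_i)\Big\|_F^2+\frac{\sigma^2}{m^2}\sum_i\operatorname{tr}(\mathbf F_i^2\mathbf H_i).$$
The matrices $\mathbf I-\mathbf F_i\mathbf H_i$ are positive semidefinite. We thus obtain a lower bound by keeping only the machine given by Theorem 8(b).

Write $\lambda=s\gamma_i$ for that machine. By Cauchy–Schwarz, an eigenvalue $x$ of $\mathbf H_i$ contributes $m^{-2}$ times
$$\frac{\tau^2\lambda^2+\sigma^2x}{(\lambda+x)^2}\ge\frac1{\tau^{-2}+x/\sigma^2},$$
where the left side is read as $\tau^2$ if $\lambda=x=0$. At least $cd^{32/33}$ eigenvalues satisfy $x\le Cnd^{-2/33}=C\sigma^2/\tau^2$. Hence
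$$\mathbb E_{\mathbf w_0}R_{\rm dc}\ge c'd^{32/33}\tau^2=c'd^{1/33}\,\sigma^2d/n .$$
Some $\mathbf w_0$ attains at least this average. □

**Corollary 10 (Weaver and Feichtinger Thresholds).** *Let $m\ge2$.*

*(a) $KS_m(\eta)$ fails for some $\eta>m/(m-1)$, even for real vectors.*

*(b) There is a Bessel sequence of unit vectors with bound less than $m$ that cannot be partitioned into $m$ Riesz sequences.*

*Proof.* Take $\rho=m-1$ in Theorem 8 and fix $\ell'\in(\ell,1-1/m)$. For large $d$, the projection $\mathbf H=\mathbf U\mathbf U^T$ has diagonal entries at most $\ell'$. For any partition $T_1,\dots,T_m$, the complements $S_i=T_i^c$ form an assignment. Since $\mathbf U_{T_i}^T\mathbf U_{T_i}=\mathbf I-\mathbf U_{S_i}^T\mathbf U_{S_i}$, some $i$ satisfies
$$\|\mathbf H[T_i]\|_2=\|\mathbf U_{T_i}^T\mathbf U_{T_i}\|_2\ge1-Cd^{-2/33}.\tag{19}$$

For (a), take $\eta=1/\ell'$ and use the rows of $\sqrt\eta\,\mathbf U$. By (19), no $\theta>0$ works for all $d$.

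For (b), take vectors with Gram matrix $\mathbf I-\mathbf H$. Their squared norms are at least $1-\ell'$. After normalization they are Bessel with bound $1/(1-\ell')<m$. By (19), every partition has a part whose normalized Gram matrix has an eigenvalue at most $mCd^{-2/33}$.

Place these finite systems, one for each member of the sequence, in mutually orthogonal subspaces. Their union has the same Bessel bound. In any partition of the union into $m$ parts, one part has such an eigenvalue for infinitely many $d$. That part is not a Riesz sequence. □

## Conclusions and Future Work

Incoherence and a constant fraction of spare samples do not ensure that DC ridge regression competes with the centralized solution, even under the best partition. For two machines, a bounded risk ratio is always attainable when $s/(\mu^0d)$ is at least a constant larger than $2$. It can be unattainable when this ratio lies in an interval above $1$. In the spectral problem, the critical value of Weaver's constant lies in $(2,4]$.

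The result has limitations. The constant $\epsilon_m$ comes from several perturbation arguments, and we have not evaluated it. The exponent $1/33$ is not optimized. The risk bound concerns the plain average. Our argument produces only one ill-conditioned machine, so it does not apply to a driver that may discard local solutions.

The exact threshold remains open, even for $m=2$. It would also be useful to know whether the required ratio $s/(\mu^0d)$ tends to one as the number of machines grows.
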